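# Gaussian Imputation with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional-mean imputation in the Gaussian model is a basic method for completing a data table. We study how many incomplete records it requires when entries are missing independently at a constant rate and the covariance matrix is arbitrary. For $n$ records in dimension $d$, we show that the minimax excess squared error per entry is $d/n$, up to logarithmic factors. This is the rate obtained from complete training data, although typically no record is complete and no missing pattern occurs twice. The result needs no assumption on rank, sparsity, incoherence or condition number. It rests on a new inequality: two covariance matrices that agree on the observed patterns must give similar imputations. We then show that estimating the conditional distribution of each missing entry is strictly harder. For polynomially bounded condition numbers, its minimax rate is $d^{3/2}/n$, again up to logarithmic factors.

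## 1 Introduction

A classical way to complete a table is to fit a multivariate Gaussian and replace each missing entry by its conditional mean (Buck, 1960; Dempster et al., 1977). If the covariance matrix is known, this rule is optimal for the squared error. In practice the covariance is learned from the incomplete table itself. How many records are then needed to impute almost as well as with the true covariance?

Three lines of work bear on this question. The first estimates the covariance in operator or Frobenius norm (Lounici, 2014; Cai and Zhang, 2016), or estimates regression coefficients for one response (see Risebrow and Berrett, 2026). Turning a norm bound into an imputation bound costs powers of the condition number.

The second fits a regression for each missing pattern. Le Morvan et al. (2020) obtain an excess risk of order $d2^d/n$. Ayme et al. (2022) refine it to $\sum_m\min(p_m,d/n)$, where $p_m$ is the probability of pattern $m$. Under independent missingness at a constant rate, both require exponentially many records.

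The third assumes low rank. It includes matrix completion with incoherence (Candès and Recht, 2009), partial completion without it (Kelner et al., 2023), and prediction under a lower bound on pattern-wise singular values (Hazan et al., 2015). These guarantees do not compete with the Bayes rule of a general covariance. To our knowledge, the minimax rate without structural assumptions was unknown.

### Contributions.

Section 2 sets up the problem. Section 3 shows that the excess risk cannot be of smaller order than $d/n$, and Section 4 explains why the usual estimation arguments do not reach this rate.

Our main contribution is a matching upper bound, up to a factor $\log^2(nd)$, over all covariance matrices with bounded diagonal (Section 5). Singular matrices are included. The estimator is information-theoretic, and we do not claim that it runs in polynomial time. We also show that a constrained maximum likelihood estimator attains the same rate, with a logarithmic dependence on the condition number.

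Our second contribution concerns the uncertainty of the imputed values (Section 6). Learning the conditional law of each missing entry takes about $d^{3/2}$ records, and we prove both the upper and the lower bound.

## 2 Background

**Data and missing values.** The table consists of records $X^{(1)},\dots,X^{(n)}\in\mathbb R^d$. In record $i$, only the coordinates in $S_i\subset\{1,\dots,d\}$ are observed.

**Assumption 1 (Gaussian records).** The records are i.i.d. $\mathcal N(0,\Sigma^\star)$, with $\Sigma^\star\in\mathcal C:=\{\Sigma\succeq0:\max_j\Sigma_{jj}\le1\}$.

**Assumption 2 (independent missingness).** Each entry is observed with a known probability $p\in(0,1)$, independently of the other entries and of the values.

Both assumptions hold throughout. The bound on the diagonal only fixes the units. We also write $\mathcal C_\kappa=\{\Sigma\in\mathcal C:\Sigma\succeq I/\kappa\}$.

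**Bayes imputation.** For $A\succeq0$, let $A_S$ be its principal submatrix on $S$, and $A_S^+$ the pseudo-inverse of $A_S$. Set
$$m_A(x,S)=A_{\cdot S}A_S^+x_S,\qquad A/S=A-A_{\cdot S}A_S^+A_{S\cdot}.$$
These are the conditional mean and covariance of $\mathcal N(0,A)$ given the coordinates in $S$. We abbreviate $m_A^{(i)}=m_A(X^{(i)},S_i)$. Since $y^\top(A/S)y$ is the minimum of $(y-z)^\top A(y-z)$ over $z$ supported on $S$, the matrix $A/S$ increases with $A$ and decreases with $S$.

**Definition 2.1 (excess risk).** For an imputation $\widehat X$ computed from the incomplete table,
$$\mathcal E(\widehat X)=\frac1{nd}\,\mathbb E\sum_{i=1}^n\sum_{j\notin S_i}\big(\widehat X^{(i)}_j-m^{(i)}_{\Sigma^\star,j}\big)^2 .$$

By orthogonality, this equals the mean squared error of $\widehat X$ minus that of the Bayes rule.

**Notation.** We put $N=nd\ge3$ and $\ell=\log N$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C>0$ are absolute, while $c_p,C_p,d_p>0$ depend only on $p$. Their values may change between lines.

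## 3 Warm-up: the complete-data rate

Suppose that $n\ge d+2$ complete records are available for training. To impute coordinate $j$ of a new record with pattern $S$, one can regress $X_j$ on $X_S$ by least squares. The excess risk is at most $d/(n-d-1)$, whatever the covariance. The same order is a lower bound for our problem, even on well-conditioned matrices.

**Proposition 3.1 (lower bound).** For $d\ge d_p$ and every $n$,
$$\inf_{\widehat X}\sup_{\Sigma^\star\in\mathcal C_8}\mathcal E(\widehat X)\ge c_p\min(1,d/n).$$

The proof is in Appendix E. Under Assumption 2 the least-squares method is unavailable, because a training record contains $S\cup\{j\}$ only with probability $p^{|S|+1}$.

## 4 Challenge: small eigenvalues carry the signal

A natural substitute is to estimate $\Sigma^\star$ in norm and plug it in. No level of accuracy in norm suffices uniformly over $\mathcal C$.

**Example 4.1.** Let $W,Y$ be independent standard Gaussians, and let $\Sigma_\eta$ be the covariance of $(W,\sqrt{1-\eta^2}\,W+\eta Y,Y)$, for $\eta\in(0,1)$. Then $\|\Sigma_\eta-\Sigma_{-\eta}\|=2\eta$. When only the third coordinate is missing, $\Sigma_\eta$ imputes $Y$ and $\Sigma_{-\eta}$ imputes $-Y$. With $d/3$ independent copies, using the wrong matrix gives excess risk at least $4p^2(1-p)/3$, however small $\eta$ is.

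In general, the informative directions can be dense, lie at many scales, and change with the pattern. One therefore needs accuracy relative to each matrix $\Sigma^\star_{S_i}$.

The model has order $d^2$ parameters, so the usual parametric argument gives an error of order $d^2/n$ for each record. We must show that this error is shared among the coordinates, rather than paid for each of them. We must also pass from observed to missing coordinates, although the estimator has been fitted to the very patterns on which it is evaluated.

## 5 Achieving the complete-data rate

### 5.1 Pairwise comparison of covariance matrices

We compare two candidates through their sum. For an ordered pair $(\Sigma,\Sigma')$ of positive semidefinite matrices, let $A=\Sigma+\Sigma'$ and $\Delta=\Sigma-\Sigma'$. Define
$$M_S=A_S^+\Delta_SA_S^+,\qquad D_S=\operatorname{tr}(M_S\Delta_S),\qquad \Gamma_S=A/S-\Sigma/S-\Sigma'/S .$$

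The number $D_S=\|(A_S^+)^{1/2}\Delta_S(A_S^+)^{1/2}\|_F^2$ measures disagreement on the observed coordinates. Each direction contributes at most 1 to it, regardless of scale.

The matrix $\Gamma_S$ measures disagreement between imputations. To see this, let $R$ be the map $x\mapsto x-m_A(x,S)$. Then $A/S=R\Sigma R^\top+R\Sigma'R^\top$, and orthogonality gives $R\Sigma R^\top=\Sigma/S+\operatorname{Cov}_\Sigma(m_\Sigma-m_A)$. The same holds for $\Sigma'$, so
$$\Gamma_S=\operatorname{Cov}_\Sigma(m_\Sigma-m_A)+\operatorname{Cov}_{\Sigma'}(m_{\Sigma'}-m_A),\qquad 0\preceq\Gamma_S\preceq A/S.\tag{1}$$
Both $D_S$ and $\Gamma_S$ are symmetric in the pair. Algorithm 1 builds an estimator from pairwise tests, in the tradition of Birgé (1983).

> **Algorithm 1.** Set $K=560\,\ell/p^2$ and $\tau=C_0d^2\ell$, where $C_0$ is a large absolute constant.
>
> 1. If $n<C_0d\ell^2/p^3$, impute zero and stop.
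> 2. Let $y^{(i)}$ be record $i$ with its missing entries set to zero. Put $\widehat F=(np^2)^{-1}\sum_iy^{(i)}y^{(i)\top}$ and $\widehat{\mathcal C}=\{\Sigma:0\preceq\Sigma\preceq2\widehat F+I\}$.
> 3. Say that $\Sigma$ *withstands* $\Sigma'$ if
> $$\Big|\sum_i\big(X^{(i)\top}_{S_i}M_{S_i}X^{(i)}_{S_i}-\operatorname{tr}(M_{S_i}\Sigma_{S_i})\big)\Big|\le\frac14\sum_iD_{S_i}+\tau,\tag{2}$$
> $$\sum_i|m^{(i)}_\Sigma-m^{(i)}_A|^2\le2\sum_i\operatorname{tr}\Gamma_{S_i}+K\tau.\tag{3}$$
> 4. Choose $\widehat\Sigma\in\widehat{\mathcal C}$ that withstands every $\Sigma'\in\widehat{\mathcal C}$. If there is none, take $\widehat\Sigma=0$.
> 5. Return $m^{(i)}_{\widehat\Sigma}$, with each coordinate clipped to $[-N,N]$.

The conditions are semialgebraic, so the choice in step 4 can be made measurably.

### 5.2 Finite-sample guarantees

**Theorem 5.1 (minimax imputation).** For every $\Sigma^\star\in\mathcal C$, Algorithm 1 satisfies
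$$\mathcal E(\widehat X)\le\frac{C}{p^3}\cdot\frac{d\log^2(nd)}{n}.$$

With Proposition 3.1, this determines the minimax rate for fixed $p$ up to a factor $\log^2(nd)$. The main step is the following transfer from observed to missing coordinates. Let
$$\mathcal C^\star=\{\Sigma':0\preceq\Sigma'\preceq3\Sigma^\star+3I/p\}.$$

**Proposition 5.2 (transfer inequality).** With probability at least $1-2N^{-4}$ over the patterns, all pairs $(\Sigma^\star,\Sigma')$ with $\Sigma'\in\mathcal C^\star$ simultaneously satisfy
$$\max_i\|\Gamma_{S_i}\|\le K,\qquad \sum_i\operatorname{tr}\Gamma_{S_i}\le\frac{C_1K}{p}\Big(\sum_iD_{S_i}+d^2\ell\Big),$$
where $C_1\ge1$ is an absolute constant.

The proof hides half of the observed entries and conditions on the rest, which removes the large eigenvalues. Additional masking of incomplete records is also used by Zaffran et al. (2023), for conformal calibration. Here it serves only in the analysis.

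We then assign a weight to every entry. The weights of the observed entries are controlled by $D_S$, and the total weight, together with $D_S$, controls $\Gamma_S$. Ordinary sampling bounds do not compare the two sums, because the weights depend on which entries are observed. The next lemma does.

**Lemma 5.3 (sampling with sample-dependent weights).** Let $|\Omega|\le N$, and let $\mathcal B$ be a family of maps $b:2^\Omega\to[0,1]^\Omega$ with the following properties.

1. For $b\in\mathcal B$ and $S\subset S'$, we have $b(S)\le b(S')$ coordinatewise and $\|b(S')-b(S)\|_1\le|S'\setminus S|$.
2. For each $S$, rounding the vectors $b(S)$, $b\in\mathcal B$, upward to the grid $N^{-1}\mathbb Z$ gives at most $e^h$ distinct vectors.

If $S$ contains each element independently with probability $q\in(0,1)$, then
$$\mathbb E\exp\Big(\sup_{b\in\mathcal B}\Big\{\frac q{15}\sum_{\omega\notin S}b_\omega(S)-\sum_{\omega\in S}b_\omega(S)\Big\}\Big)\le e^{h+1}.$$

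Proposition 5.2 also applies to the likelihood.

**Corollary 5.4 (maximum likelihood).** Let $\Sigma^\star\in\mathcal C_\kappa$. Replace steps 3 and 4 by global maximization of the observed-data likelihood over $\{\Sigma\in\widehat{\mathcal C}:\Sigma\succeq I/\kappa\}$. Then
$$\mathcal E(\widehat X)\le\frac{C}{p^3}\cdot\frac{d\log(nd)\log(nd\kappa)}{n}.$$

## 6 Towards distributional imputation

To attach an uncertainty to an imputed entry, one needs its conditional law. Let $\nu_{ij}$ be the law of $X^{(i)}_j$ given $X^{(i)}_{S_i}$, and let $\mathsf h^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$ be the squared Hellinger distance. For estimates $\hat\nu_{ij}$, put
$$\mathcal H(\hat\nu)=\frac1{nd}\,\mathbb E\sum_{i=1}^n\sum_{j\notin S_i}\mathsf h^2(\hat\nu_{ij},\nu_{ij}).$$

**Theorem 6.1 (minimax distributional imputation).** For $d\ge d_p$, $\kappa\ge28d^2$ and every $n$,
$$c_p\min\Big(1,\frac{d^{3/2}}n\Big)\le\inf_{\hat\nu}\sup_{\Sigma^\star\in\mathcal C_\kappa}\mathcal H(\hat\nu)\le C_p\frac{d^{3/2}\log^{3/2}(nd\kappa)}n .$$

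The exponent comes from the fluctuations of $|S_i|$, which have order $\sqrt d$. In the lower bound, the parameters become visible only after about $pd$ coordinates have been observed. A record then supplies about $\sqrt d$ equations for $d^2$ unknowns. The upper bound shows that this is the worst case.

## 7 Conclusion and perspectives

For Gaussian data with independently missing entries, a nearly linear number of records suffices for near-optimal imputation, whatever the covariance. Conditional laws can require a further factor $\sqrt d$.

Three questions remain open: (1) attaining Theorem 5.1 in polynomial time, (2) finding the exact dependence on $p$ and on the logarithms, and (3) allowing dependence between the missingness indicators of a record.

# Appendices

Appendix A collects standard tools. Appendix B proves Lemma 5.3 and Proposition 5.2, and Appendix C deduces Theorem 5.1 and Corollary 5.4. Appendix D proves the upper bound of Theorem 6.1. Appendix E proves both lower bounds.

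## A Tools

We use the following published results.

**Hanson–Wright** (Rudelson and Vershynin, 2013). For symmetric $Q$ and standard Gaussian $g$, with probability at least $1-2e^{-t}$,
$$|g^\top Qg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt t+\|Q\|t).$$

**Matrix Chernoff and Bernstein** (Tropp, 2012). Let $Y_1,\dots,Y_k$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$.

- If $\sum_i\mathbb EY_i=I$, then $\sum_iY_i\succeq I/2$ except with probability $de^{-1/(8R)}$.
- If $\mathbb EY_i\preceq I$ for all $i$, then $\|k^{-1}\sum_i(Y_i-\mathbb EY_i)\|\le1/4$ except with probability $2de^{-ck/R}$.

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A family of $s\ge k$ polynomials of degree at most $r$ in $k$ real variables takes at most $(8ers/k)^k$ sign vectors in $\{-,0,+\}^s$.

**Gaussian matrices.** Let $G$ be a $k\times r$ standard Gaussian matrix with $k\ge r$. Its singular values lie within $\sqrt r+t$ of $\sqrt k$, and each side fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). If $k\ge r+2$, the inverse Wishart mean gives $\mathbb E\operatorname{tr}(G^\top G)^{-1}=r/(k-r-1)$.

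Counting sign patterns, as Srebro et al. (2004) do for low-rank matrices, avoids any dependence on the condition number. Fix $\Sigma^\star$. Call a function of $\Sigma'\succeq0$ *simple* if it is a polynomial of degree at most 10 in the entries of $\Sigma'$ and of at most two matrices of the form $(\Sigma^\star+\Sigma')_S^+$.

**Lemma A.1.** Consider at most $N^2$ simple functions $f$, bounded by $N$ in absolute value on a set of matrices. For $\delta\ge N^{-10}$, the vector $(\lceil f(\Sigma')/\delta\rceil)_f$ takes at most $\exp(Cd^2\ell)$ values on that set.

*Proof.* Write the characteristic polynomial of a symmetric matrix $H$ as $t^k\chi(t)$ with $\chi(0)\ne0$. Put $\psi(t)=(1-\chi(t)/\chi(0))/t$. Checking each eigenvalue gives $H^+=H\psi(H)^2$. Thus, for each fixed rank, $H^+$ is a rational function of $H$ of degree $O(d)$. The rank is determined by which characteristic coefficients vanish.

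Each $f$ therefore has at most $(d+1)^2$ rational expressions $P/Q$, of degree $O(d)$. Its rounded value is determined by the signs of the characteristic coefficients, of the denominators $Q$, and of the polynomials $P-k\delta Q$ for integers $|k|\le N/\delta+1$. In total there are $N^{O(1)}$ polynomials in at most $d^2$ variables. The sign-pattern bound concludes. ∎

## B The transfer inequality

### B.1 Proof of Lemma 5.3

We encode a set through an enlargement of it, a device familiar from Alweiss et al. (2021) and Park and Pham (2024).

Let $\pi$ be the law of $S$, and let $\mathcal V(S)$ be the set of rounded vectors in condition 2. For each $S$, choose an arbitrary $b^S\in\mathcal B$ and put $a(S)=\sum_{\omega\in S}b^S_\omega(S)$.

Take $R\subset\Omega\setminus S$ and set $S'=S\cup R$. Let $\beta\in\mathcal V(S')$ be the rounding of $b^S(S')$. Condition 1 gives $b^S(S)\le\beta$ and
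$$\sum_{\omega\in S'}\beta_\omega\le1+|R|+\sum_{\omega\in S'}b^S_\omega(S)\le1+2|R|+a(S).$$
Moreover $\pi(S')\ge q^{|R|}\pi(S)$. Hence
$$\pi(S)\,e^{-a(S)}\prod_{\omega\in R}\big(qe^{-2}b^S_\omega(S)\big)\le\pi(S')\sum_{\beta\in\mathcal V(S')}\exp\Big(1-\sum_{\omega\in S'}\beta_\omega\Big)\prod_{\omega\in R}\beta_\omega .$$

Sum over all pairs $(S,R)$, or equivalently over all pairs $R\subset S'$. Since
$$\sum_{R\subset S'}\prod_{\omega\in R}\beta_\omega=\prod_{\omega\in S'}(1+\beta_\omega)\le\exp\Big(\sum_{\omega\in S'}\beta_\omega\Big),$$
we obtain
$$\mathbb E\Big[e^{-a(S)}\prod_{\omega\notin S}\big(1+qe^{-2}b^S_\omega(S)\big)\Big]\le e^{h+1}.$$
Now use $1+y\ge e^{y/2}$ on $[0,1]$ and $2e^2<15$. Finally, let each $b^S$ approach the supremum. ∎

### B.2 Proof of Proposition 5.2

**Step 1: additional masking.** Form $T_i\subset S_i$ by keeping each observed entry independently with probability $1/2$. Then $T_i$ is a Bernoulli$(p/2)$ set. Given all the $T_i$, the other entries are observed independently with probability $q=p/(2-p)\ge p/2$.

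The following is the usual Nyström argument (see Bach, 2013). Let $B=4\Sigma^\star+3I/p$ be the Gram matrix of $w_1,\dots,w_d\in\mathbb R^d$, so that $|w_j|^2\le7/p$. Put $H=\sum_jw_jw_j^\top$. The matrix
$$(H+KI)^{-1/2}\Big(\frac2p\sum_{j\in T_i}w_jw_j^\top+KI\Big)(H+KI)^{-1/2}$$
has mean $I$. Its random summands have norm at most $14/(p^2K)=1/(40\ell)$, and its deterministic part can be split into summands of that size. By matrix Chernoff, it dominates $I/2$ for all $i$, except with probability $nde^{-5\ell}=N^{-4}$.

On this event, every unit vector $y$ orthogonal to $\{w_j:j\in T_i\}$ satisfies $K\ge(y^\top Hy+K)/2$. The maximum of $y^\top Hy$ over such $y$ is $\|B/T_i\|$, so $\|B/T_i\|\le K$. For $\Sigma'\in\mathcal C^\star$ we have $A=\Sigma^\star+\Sigma'\preceq B$. By (1),
$$\|\Gamma_{S_i}\|\le\|A/T_i\|\le K.\tag{4}$$
From now on, condition on sets $T_i$ in this event.

**Step 2: the weights.** Fix $\Sigma'\in\mathcal C^\star$ and a record, and write $T=T_i$. Let $\Sigma^\star$ and $\Sigma'$ be the Gram matrices of $(v_j)$ and $(v'_j)$ in $\mathbb R^d$. Let $Z$ have columns $z_j=(v_j,v'_j)\in\mathbb R^{2d}$, and let $J=\operatorname{diag}(I,-I)$. Then $A=Z^\top Z$ and $\Delta=Z^\top JZ$.

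Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{z_j:j\in S\}$. Then $D_S=\|P_SJP_S\|_F^2$. Put $U=(I-P_T)Z$, with columns $u_j$. Since $U^\top U=A/T$, (4) gives $\|U\|^2\le K$. For $S\supset T$, define
$$b_j(S)=|P_SJu_j|^2/K .$$

These weights lie in $[0,1]$, increase with $S$, and vanish for $j\in T$. For $S\subset S'$, the projection $P_{S'}-P_S$ has rank at most $|S'\setminus S|$. Therefore
$$\sum_j\big(b_j(S')-b_j(S)\big)=\|(P_{S'}-P_S)JU\|_F^2/K\le|S'\setminus S|.\tag{5}$$
For $j\in S$ we have $u_j=P_Su_j$. Therefore
$$\sum_{j\in S}b_j(S)\le\|P_SJP_SU\|_F^2/K\le D_S.\tag{6}$$

**Step 3: the weights control $\Gamma_S$.** Write $P=P_S$. Let $\Pi$ be the orthogonal projection onto
$$\operatorname{ran}P+J\operatorname{ran}P=\operatorname{span}\{v_j:j\in S\}\times\operatorname{span}\{v'_j:j\in S\}.$$
Then $A/S=Z^\top(I-P)Z$ and $\Sigma^\star/S+\Sigma'/S=Z^\top(I-\Pi)Z$. The columns of $Z-U$ lie in $\operatorname{ran}P$, so
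$$\operatorname{tr}\Gamma_S=\|(\Pi-P)U\|_F^2 .$$

We use the decomposition of a pair of subspaces (Halmos, 1969). Let $(e_k)$ be an orthonormal eigenbasis of $PJP$ on $\operatorname{ran}P$, with eigenvalues $\lambda_k$. Thus $\sum_k\lambda_k^2=D_S$. The vectors
$$f_k=(I-P)Je_k=Je_k-\lambda_ke_k$$
are pairwise orthogonal, satisfy $|f_k|^2=1-\lambda_k^2$, and span $\operatorname{ran}(\Pi-P)$. Hence
$$\operatorname{tr}\Gamma_S=\sum_{k:f_k\ne0}\frac{|U^\top f_k|^2}{|f_k|^2}.$$
If $\lambda_k^2>1/2$, the $k$-th term is at most $K\le2K\lambda_k^2$. Otherwise it is at most $4|U^\top Je_k|^2+4K\lambda_k^2$. Since $\sum_k|U^\top Je_k|^2=K\sum_jb_j(S)$, we get
$$\operatorname{tr}\Gamma_S\le4K\Big(D_S+\sum_jb_j(S)\Big)\le4K\Big(2D_S+\sum_{j\notin S}b_j(S)\Big),\tag{7}$$
where the last step uses (6).

**Step 4: sampling.** Let $\Omega=\{(i,j):j\notin T_i\}$. Each $\Sigma'\in\mathcal C^\star$ defines weights on $\Omega$, record by record. They satisfy condition 1 of Lemma 5.3 by (5).

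For condition 2, note that $Kb_j(S)=y^\top A_S^+y$, where $y=\Delta_{Sj}-\Delta_{ST}A_T^+A_{Tj}$. This is a simple function of $\Sigma'$, so Lemma A.1 allows $h=Cd^2\ell$.

By Lemma 5.3, Markov's inequality and (6), except with probability $N^{-4}$ every $\Sigma'\in\mathcal C^\star$ satisfies
$$\sum_i\sum_{j\notin S_i}b_j(S_i)\le\frac{30}p\Big(\sum_iD_{S_i}+h+1+4\ell\Big).$$
Summing (7) over the records finishes the proof. ∎

## C Upper bounds for point imputation

### C.1 Proof of Theorem 5.1

Zero imputation has excess risk at most 1. We may thus assume $n\ge C_0d\ell^2/p^3$, which also gives $K\le N$.

**Step 1: the candidate set.** Let $F=\mathbb E\widehat F=\Sigma^\star+(1/p-1)\operatorname{diag}\Sigma^\star$, and put $w_i=(F+I)^{-1/2}y^{(i)}/p$. Then $\mathbb Ew_iw_i^\top\preceq I$.

Let $E_i$ be the event $\max_j|X^{(i)}_j|^2\le20\ell$. It fails with probability at most $2dN^{-10}$, and on it $|w_i|^2\le20d\ell/p^2$. By Cauchy–Schwarz,
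$$\|\mathbb E\,w_iw_i^\top\mathbf 1_{E_i^c}\|\le p^{-2}\sqrt3\,d\,\sqrt{2dN^{-10}}\le1/4 .$$
Apply matrix Bernstein to $w_iw_i^\top\mathbf 1_{E_i}$. For large $C_0$, with probability at least $1-CN^{-4}$,
$$-\tfrac12(F+I)\preceq\widehat F-F\preceq\tfrac12(F+I).$$
On this event $F\preceq2\widehat F+I\preceq3F+2I$, so
$$\Sigma^\star\in\widehat{\mathcal C}\subset\mathcal C^\star.\tag{8}$$

**Step 2: $\Sigma^\star$ withstands every $\Sigma'\in\mathcal C^\star$.** Condition on patterns satisfying Proposition 5.2. Write $X^{(i)}=(\Sigma^\star)^{1/2}g_i$, and let $g\in\mathbb R^N$ collect the standard Gaussian vectors $g_i$.

The left side of (2) is $|g^\top Q_1g-\operatorname{tr}Q_1|$, and that of (3) is $g^\top Q_2g$. Here $Q_1$ and $Q_2$ are block diagonal, and their entries are simple functions of $\Sigma'$. From $\Sigma^\star\preceq A$ and $-A\preceq\Delta\preceq A$,
$$\|Q_1\|\le1,\qquad\|Q_1\|_F^2\le\sum_iD_{S_i}.$$
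The matrix $Q_2$ is positive semidefinite, and (1) gives
$$\|Q_2\|\le K,\qquad\operatorname{tr}Q_2\le\sum_i\operatorname{tr}\Gamma_{S_i},\qquad\|Q_2\|_F^2\le K\operatorname{tr}Q_2 .$$

Apply Lemma A.1 with $\delta=N^{-10}$ to each of the two families. It gives $\exp(Cd^2\ell)$ representatives such that every member is within $N^{-9}$ of one of them in Frobenius norm. Apply Hanson–Wright to the representatives with $t=C'd^2\ell$, for a large absolute constant $C'$. Also, $|g|^2\le N^5$ except with probability $N^{-4}$. Thus, with probability at least $1-CN^{-4}$, all members $Q$ of both families satisfy
$$|g^\top Qg-\operatorname{tr}Q|\le C\big(\|Q\|_F\sqrt t+\|Q\|t+1\big).$$
For large $C_0$, the AM–GM inequality turns this into (2) and (3).

**Step 3: conclusion.** On these events, step 4 of the algorithm has a solution. By (8), $\widehat\Sigma$ and $\Sigma^\star$ withstand each other.

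Swapping the pair only changes the sign of $M_S$. The two instances of (2) and the triangle inequality therefore give
$$\sum_iD_{S_i}=\sum_i\operatorname{tr}(M_{S_i}\Delta_{S_i})\le\frac12\sum_iD_{S_i}+2\tau,$$
so $\sum_iD_{S_i}\le4\tau$. The two instances of (3) and Proposition 5.2 then give
$$\sum_i|m^{(i)}_{\widehat\Sigma}-m^{(i)}_{\Sigma^\star}|^2\le8\sum_i\operatorname{tr}\Gamma_{S_i}+4K\tau\le\frac{Cd^2\ell^2}{p^3}.$$

Clipping both vectors can only decrease this distance. Clipping a coordinate $m$ of the Bayes rule costs at most $\mathbb Em^4/N^2\le3/N^2$ in mean square. The failure event has probability $O(N^{-4})$, and on it the clipped coordinates differ by at most $2N$. Dividing by $nd$ and taking expectations proves the theorem. ∎

### C.2 Proof of Corollary 5.4

As above, assume $n\ge C_0d\ell^2/p^3$ and condition on patterns satisfying Proposition 5.2. Fix $\Sigma'\in\mathcal C^\star$ with $\Sigma'\succeq I/\kappa$. Let $\varphi,\varphi'$ be the densities of $X_S$ under $\Sigma^\star$ and $\Sigma'$. With $\lambda_k$ as in Appendix B.2,
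$$\int\sqrt{\varphi\varphi'}=\prod_k(1-\lambda_k^2)^{1/4}\le e^{-D_S/4}.$$
After normalization, $\sqrt{\varphi\varphi'}$ is the density of $\mathcal N(0,2W)$, where $W=((\Sigma^\star_S)^{-1}+(\Sigma'_S)^{-1})^{-1}$.

Take independent $X\sim\mathcal N(0,\Sigma^\star)$ and $X'\sim\mathcal N(0,\Sigma')$, and condition on $(X-X')_S=0$. The common value of $X_S$ and $X'_S$ has covariance $W$. The vector $X-X'$ has covariance $A/S$, and it is the sum of $m_{\Sigma^\star}-m_{\Sigma'}$ and an independent residual of covariance $\Sigma^\star/S+\Sigma'/S$. So $m_{\Sigma^\star}-m_{\Sigma'}$ has covariance $2\Gamma_S$ under $\mathcal N(0,2W)$.

Let $L(\Sigma')$ be the likelihood ratio of the table against $\Sigma^\star$, and put $\eta=p/(16C_1K)$. Since $4\eta\|\Gamma_{S_i}\|\le1/2$, the Gaussian moment generating function and Proposition 5.2 give
$$\mathbb E\Big[\sqrt{L(\Sigma')}\,e^{\eta\sum_i|m^{(i)}_{\Sigma^\star}-m^{(i)}_{\Sigma'}|^2}\Big]\le\exp\sum_i\Big(4\eta\operatorname{tr}\Gamma_{S_i}-\frac{D_{S_i}}4\Big)\le e^{d^2\ell/4}.$$

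Except with probability $N^{-4}$, we have $\sum_i|X^{(i)}|^2\le N^5$. The logarithm of the integrand is then $(N\kappa)^{O(1)}$-Lipschitz in $\Sigma'$. Apply Markov's inequality and a union bound over a net of size $\exp(Cd^2\log(N\kappa))$. With probability at least $1-CN^{-4}$, this logarithm is at most $Cd^2\log(N\kappa)$ for all such $\Sigma'$.

On (8), the maximizer satisfies $L\ge1$. Its total squared error is therefore at most $Cd^2\log(N\kappa)/\eta$. Conclude by clipping, as in Appendix C.1. ∎

## D Upper bound for distributional imputation

We combine the mixture estimator of Yang and Barron (1999) with the chain rule underlying the area theorem for erasure channels (Ashikhmin et al., 2004).

**Step 1: the estimator.** Round the entries of the matrices in $\mathcal C_\kappa$ to multiples of $1/(4N\kappa)$. This gives a finite set $\mathcal G$ of Gaussian laws with $\log|\mathcal G|\le Cd^2\log(N\kappa)$. One of them is within Kullback–Leibler divergence $1/n$ of the true law $P$.

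To treat a given record, draw $t$ uniformly from $\{0,\dots,n-1\}$. Let $Q$ be the posterior predictive law on $\mathbb R^d$ after $t$ of the other records, under the uniform prior on $\mathcal G$. Output the conditional laws under $Q$.

The mixture density of $n$ incomplete records is at least $1/|\mathcal G|$ times that of each component. The chain rule over records thus gives, for an independent pattern $S$,
$$\mathbb E\,\mathrm{KL}(P_S\|Q_S)\le\varepsilon:=(\log|\mathcal G|+1)/n .$$

**Step 2: the chain rule within a record.** Let $k\sim\mathrm{Bin}(d,p)$. Let $\gamma_s$ be the expected conditional divergence between $P$ and $Q$ for a uniformly random new coordinate, given $s$ uniformly random coordinates. Revealing $S$ in random order shows that
$$\sum_{s<d}\mathbb P(k>s)\,\gamma_s\le\varepsilon .$$
Since $\mathsf h^2\le\min(1,\mathrm{KL})$,
$$\mathcal H\le\sum_{s<d}\frac{d-s}d\,\mathbb P(k=s)\min(1,\gamma_s).$$
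By Hoeffding's inequality, the terms with $s>pd+\sqrt{d\ell}$ contribute at most $N^{-2}$. For the other terms we claim that
$$\frac{d-s}d\,\mathbb P(k=s)\le C_p\sqrt{\ell/d}\;\mathbb P(k>s).\tag{9}$$

To prove (9), use
$$\frac{\mathbb P(k=s+1)}{\mathbb P(k=s)}=\frac{(d-s)p}{(s+1)(1-p)}.$$
This shows that the left side of (9) is at most $\mathbb P(k=s+1)/p$, which settles the case $\sqrt{\ell/d}>(1-p)/4$. Otherwise, the ratio is at least $\exp(-C_p\sqrt{\ell/d})$ at all indices up to $pd+2\sqrt{d\ell}$. Each of the $\lfloor\sqrt{d/\ell}\rfloor$ values following $s$ then has probability at least $c_p\mathbb P(k=s)$, which proves (9).

We conclude that $\mathcal H\le C_p\sqrt{\ell/d}\,\varepsilon+N^{-2}$. ∎

## E Lower bounds

We prove Proposition 3.1 (case I) and the lower bound of Theorem 6.1 (case II) together. Assume $d=2a$; for odd $d$, add an independent coordinate. The construction in case II is a Gaussian analogue of threshold secret sharing (Shamir, 1979).

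### E.1 The prior

Let $\Theta\in\mathbb R^{a\times a}$ have i.i.d. $\mathcal N(0,\theta^2)$ entries, and let $G\in\mathbb R^{a\times r}$ be an independent standard Gaussian matrix. A record is $(Z,Y)$, where
$$Y=\Theta Z+\sqrt d\,GW+\xi$$
and $Z,W,\xi$ are independent standard Gaussian vectors. The parameters are:

- **Case I:** $r=0$ and $\theta^2=\min(1/(16d),1/n)$.
- **Case II:** $r=\lfloor pa\rfloor-2$ and $\theta^2=\min(1/(16d),\sqrt d/n)$.

Suppose that $\|\Theta\|\le1$ and $\|G\|\le3\sqrt a$. The covariance then dominates $I/4$. Its diagonal is at most 2 in case I and at most $7d^2$ in case II. After rescaling, it belongs to $\mathcal C_8$ or $\mathcal C_{28d^2}$ respectively. The rescaling halves the squared error in case I and does not change Hellinger distances. Moreover,
$$\mathbb P(\|\Theta\|>1)\le e^{-1/(8\theta^2)}\le8\theta^2.\tag{10}$$

### E.2 The posterior variance

In this appendix, $S_i$ denotes the observed $Y$-coordinates of record $i$, and $G_S$ denotes the rows of $G$ in $S$. Let $\Xi=I+dGG^\top$. Let $\Lambda_i\preceq I$ be the matrix $(\Xi_{S_i})^{-1}$ padded with zeros.

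Consider a coordinate $Y_j$ of record 1, and condition on its being missing. Write $S=S_1$, and let $O$ be the set of observed $Z$-coordinates of this record. Put $z=Z^{(1)}_O$. Split the columns of $\Theta$ into $\Theta_O$ and $\Theta_{O^c}$, and set $\widetilde\Xi=\Xi+\Theta_{O^c}\Theta_{O^c}^\top$.

Let $w$ be the vector supported on $S\cup\{j\}$ with $w_j=1$ and $(\widetilde\Xi w)_S=0$. The true conditional law of the missing entry is $\mathcal N(\mu,\rho)$, with
$$\mu=w^\top\Theta_Oz-w_S^\top Y^{(1)}_S,\qquad\rho=w^\top\widetilde\Xi w .$$

In addition to the table, reveal $G$, $\Theta_{O^c}$ and all the complete vectors $Z^{(i)}$ to the learner. Then $w$ and $\rho$ are known. The posterior of $\Theta_O$ is Gaussian, with precision
$$H=\theta^{-2}I+\sum_i\Lambda_i\otimes Z^{(i)}_OZ^{(i)\top}_O .$$
Apply $f^\top H^{-1}f\ge|f|^4/(f^\top Hf)$ to $f=w\otimes z$. The posterior variance $v$ of $\mu$ satisfies
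$$v\ge\frac{|w|^2|z|^2}{\theta^{-2}+|z|^2+\Psi},\qquad\Psi=\sum_{i\ge2}(\bar w^\top\Lambda_i\bar w)\,\langle\bar z,Z^{(i)}_O\rangle^2,\tag{11}$$
where bars denote normalization to unit length.

By independence, $\mathbb E\Psi\le n\gamma$, with $\gamma=\mathbb E\,\bar w^\top\Lambda_2\bar w$. In case I we use $\gamma\le1$.

**Lemma E.1.** In case II, $\gamma\le C_p/\sqrt d$.

*Proof.* We first bound the trace of $\Lambda_2$. Let $k=|S_2|$ and $k'=\min(k,r-2)$, and let $G'$ consist of $k'$ rows of $G_{S_2}$. By Cauchy interlacing,
$$\operatorname{tr}\Lambda_2\le k-k'+\operatorname{tr}(dG'G'^\top)^{-1}.$$
The last term has conditional mean $k'/(d(r-k'-1))\le1$. Since $k\sim\mathrm{Bin}(a,p)$, we obtain $\mathbb E\operatorname{tr}\Lambda_2\le C\sqrt d$.

Next we show that this trace is spread evenly. Split $S_2$ into $B=S_2\cap(S\cup\{j\})$ and $B'=S_2\setminus B$. The vector $w$ vanishes on $B'$ and does not depend on $G_{B'}$. Only the following block of $\Lambda_2$ therefore matters:
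$$(\Lambda_2)_B=(I+dG_BVG_B^\top)^{-1},\qquad V=(I+dG_{B'}^\top G_{B'})^{-1}.$$
The law of $V$ is invariant under orthogonal conjugation.

The size $|B|$ concentrates around $p^2a$. So, except with probability $e^{-c_pd}$, we have $p^2a/2\le|B|\le(1+p)r/2$, and the singular values of $G_B$ lie in an interval $[s,C_ps]$ with $s>0$. This event depends only on the patterns and on $G_B$.

On this event, write $G_B=LR$, where $L=(G_BG_B^\top)^{1/2}$ and $R$ has orthonormal rows. Then
$$(\Lambda_2)_B=L^{-1}(L^{-2}+dRVR^\top)^{-1}L^{-1}.$$
The middle factor lies between $\Upsilon$ and $C_p^2\Upsilon$, where $\Upsilon=(s^{-2}I+dRVR^\top)^{-1}$. By invariance, the mean of $\Upsilon$ over $G_{B'}$ is a multiple of the identity. The mean of $(\Lambda_2)_B$ over $G_{B'}$ thus has condition number at most $C_p^4$. Its norm is therefore at most $C_p^4/|B|$ times its trace.

It follows that $\gamma\le C_p\,\mathbb E\operatorname{tr}\Lambda_2/d+e^{-c_pd}\le C_p/\sqrt d$. ∎

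### E.3 Conclusion

In both cases, $\mathbb E\Psi\le C_p\theta^{-2}$. Consider the event on which
$$pa/2\le|z|^2\le d,\qquad\Psi\le C'_p\theta^{-2},\qquad\|G\|\le3\sqrt a,\qquad\|\Theta_{O^c}\|\le1,$$
and, in case II, also $G_S^\top G_S\succeq I/d$. It is determined by the revealed information.

The last condition has probability at least $1/6$ for large $d$. Indeed, $|S|\ge r+2$ with probability at least $1/3$. In that case $\operatorname{tr}(G_S^\top G_S)^{-1}$ has mean at most $d/2$, and Markov's inequality applies. For large $C'_p$ and $d$, the other conditions fail with total probability at most $1/12$. The event thus has probability at least $1/12$. On it, (11) gives
$$v\ge c_p\,d\theta^2|w|^2 .$$

**Case I.** The posterior of $\mu$ is Gaussian and $|w|\ge1$. Every estimate $\hat x$ therefore has posterior expected loss
$$\mathbb E\min\big(1,(\hat x-\mu)^2\big)\ge c\min(1,v)\ge c_pd\theta^2 .$$

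**Case II.** Write $\widetilde\Xi=F+dGG^\top$, with $I\preceq F\preceq2I$. The equation $(\widetilde\Xi w)_S=0$ reads $dG_SG^\top w=-(Fw)_S$. Since $G_S^\top G_S\succeq I/d$, it implies $d|G^\top w|^2\le4|w|^2$. Hence $\rho\le6|w|^2$ and $v/\rho\ge c_pd\theta^2$.

Let $\mu,\mu'$ be independent posterior draws. By the triangle inequality for $\mathsf h$, every estimate $\hat\nu$ has posterior expected loss at least
$$\frac14\,\mathbb E\,\mathsf h^2\big(\mathcal N(\mu,\rho),\mathcal N(\mu',\rho)\big)=\frac14\Big(1-\big(1+\tfrac v{2\rho}\big)^{-1/2}\Big)\ge c_pd\theta^2 .$$

Both losses are bounded by 1, and the entry is missing with probability $1-p$. By (10), the expected loss on this entry, restricted to parameters in the required class, is at least $(c_pd-8)\theta^2$.

The same argument applies to every $Y$-entry of the table. For $d\ge d_p$, the worst-case risk is therefore at least $c_pd\theta^2$. This has order $\min(1,d/n)$ in case I and $\min(1,d^{3/2}/n)$ in case II. ∎
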